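\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathbb{V}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tr}{^{\top}}
\newcommand{\itr}{^{-\top}}
\newcommand{\ct}{^{\mathsf H}}

\title{Exact Simulation of Poisson and Newton Kernel\\ Distributions on Stiefel Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sablica and Hornik recently showed that the Poisson kernel-based (PKB) distribution on the sphere can be generated from one uniform direction and one Bernoulli draw. We extend their theorem from unit vectors to orthonormal $k$-frames in $\R^d$, for all $1\le k\le d$. For every $d\times k$ matrix $A$ of spectral norm less than one, we prove that
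\[
\det(I-A\tr A)^{(k+1)/2}\det\{(X-A)\tr(X-A)\}^{-d/2}
\]
is a probability density on the Stiefel manifold with mean $A$. One uniform frame and $k$ Bernoulli draws generate it exactly, without rejection, and a draw costs $O(dk^2)$ operations for every $A$. The case $k=1$ is the spherical sampler. The Newton kernel extends as well, with exponent $d-k-1$ and normalizing constant one. For $k<d$ and $A\ne0$, no third exponent can be generated from a uniform $k$-plane, whatever the selection rule. We also remove the Bernoulli draws when $k<d$, which gives samplers that are analytic in $A$. On the sphere with $d$ even, one uniform direction alone suffices.
\end{abstract}

\section{Introduction}

Orientations of rigid bodies, principal axes and factor loadings are represented by matrices with orthonormal columns. Their sample space is the Stiefel manifold $\St_{d,k}=\{X\in\R^{d\times k}:X\tr X=I\}$, which is the unit sphere for $k=1$ and the orthogonal group for $k=d$ \citep{Chikuse2003}. On the sphere, the Poisson kernel-based (PKB) distribution of \citet{Golzy2020} offers a location, a concentration and an elementary normalizing constant. The standard location model for frames is the matrix von Mises-Fisher distribution \citep{Khatri1977}, whose constant is a hypergeometric function of a matrix argument.

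Simulation is also harder for frames. The matrix von Mises-Fisher distribution is usually generated by rejection or by Markov chains \citep{Hoff2009,Jauch2021}. The matrix angular central Gaussian distribution has a direct generator, but its density depends only on the column space of $X$, so its mean is zero \citep{Chikuse2003}. M\"obius images of a uniform matrix are easy to generate too \citep{Hua1963,Neretin2002}. Their spherical counterpart is the Cauchy distribution of \citet{Kato2020}, which differs from the PKB distribution when $d\ge3$.

For the PKB distribution, the rejection methods of \citet{Golzy2020} and \citet{Sablica2023} were recently superseded. \citet[Theorem~1]{Sablica2026} draw a uniform line through a point $a$ of the open unit ball. Of the two intersections with the sphere, they return one with probability inversely proportional to its distance from $a$. The output is exactly PKB distributed. Direct proportionality gives their Newton kernel-based (NKB) distribution.

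We prove that this theorem is the case $k=1$ of a theorem valid on every Stiefel manifold. The point $a$ becomes a matrix $A$, the line becomes a $k$-plane, and distance becomes the volume spanned by the columns of $X-A$. Two difficulties appear for $k\ge2$. A plane determines a whole copy of the orthogonal group $\St_{k,k}$ in place of two endpoints, and the target is not uniform on that copy. We use a matrix inversion and a symmetrization to reduce the problem to a choice among $2^k$ frames. The probabilities of these frames are determinants, and one Gaussian elimination makes the choice with $k$ Bernoulli draws. The argument also yields the normalizing constant and the mean. To our knowledge, the resulting distribution has not been considered before for $1<k<d$.

Several ingredients are classical. The spherical sampler is a probabilistic form of the theorem of \citet{Malmheden1934}, which \citet{Agranovsky2010} extended from chords to higher-dimensional sections of the Euclidean ball. Our change of variables comes from the Blaschke--Petkantschin formula \citep{Rubin2018}. Our inversion identity is a form of the Jacobian of the M\"obius action on the orthogonal group \citep{Hua1963,Neretin2002}. The elimination step is the sequential sampler for determinantal point processes \citep{Poulson2020}.

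Two of our results add to the spherical theory even when $k=1$. \citet{Sablica2026} show that the Poisson and Newton exponents are the only ones attainable when the endpoint is selected by a power of its distance. Section~\ref{sec:newton} allows arbitrary selection rules. Their sampler is also discontinuous in $a$, which biases derivatives taken through it. Section~\ref{sec:smooth} gives exact samplers with no discrete choice.

\section{The matrix Poisson kernel-based distribution and its power family}

Let $1\le k\le d$, and write $\upsilon_{d,k}$ for the uniform probability measure on $\St_{d,k}$. For a matrix $Y$ with $k$ columns, $\norm{Y}$ is the spectral norm and
\[
|Y|=\det(Y\tr Y)^{1/2}
\]
is the volume spanned by the columns. Thus $|Y|$ is the Euclidean length if $k=1$, and the absolute determinant if $Y$ is square. The power $1/2$ of a positive definite matrix denotes its symmetric root.

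Throughout, $A\in\R^{d\times k}$ satisfies $\norm{A}<1$. These matrices form the interior of the convex hull of $\St_{d,k}$. For $X\in\St_{d,k}$ we have $\norm{(X-A)u}\ge(1-\norm{A})\norm{u}$, so $X-A$ has rank $k$. We define the matrix PKB density with respect to $\upsilon_{d,k}$ by
\begin{equation}\label{eq:pkb}
f(X\mid A)=\frac{\det(I-A\tr A)^{(k+1)/2}}{|X-A|^{d}},\qquad X\in\St_{d,k}.
\end{equation}
For $k=1$ and $A=\rho\mu$ with $\norm{\mu}=1$, this is the spherical PKB density $(1-\rho^2)/\norm{x-\rho\mu}^d$.

Theorem~\ref{thm:main} shows that \eqref{eq:pkb} integrates to one and has mean $A$. The parameter is therefore identifiable, and the sample mean estimates it without bias. The distribution is uniform at $A=0$. It concentrates at $\mu\in\St_{d,k}$ as $A\to\mu$, because the expected squared Frobenius distance from $\mu$ is $2k-2\operatorname{tr}(\mu\tr A)$.

For any real $\xi$, put
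\[
Z_\xi(A)=\int|X-A|^{-\xi}\,d\upsilon_{d,k}(X),
\]
and call $|X-A|^{-\xi}/Z_\xi(A)$ the density with exponent $\xi$. For $k=1$ and $\xi>0$, these densities form the power-Saw family of \citet{Sablica2026}. The matrix von Mises-Fisher family is a limiting case, since $|X-\Theta/\xi|^{-\xi}\to\exp\operatorname{tr}(\Theta\tr X)$ as $\xi\to\infty$.

\section{A direct sampler for frames}

Fix a $k\times k$ matrix $N$ with $N\tr N=I-A\tr A$. For $k\le\ell\le d$ and $C,R\in\R^{\ell\times k}$, define
\[
\Delta_C=(I+C\tr C)^{1/2},\qquad
F_C(R)=R\tr R+C\tr R+R\tr C-I=(R+C)\tr(R+C)-\Delta_C^2 .
\]
The zero set of $F_C$ is
\[
\Gamma_C=\{Q\Delta_C-C:Q\in\St_{\ell,k}\}.
\]
Every $R\in\Gamma_C$ has rank $k$, because $Ru=0$ implies $u\tr F_C(R)u=-\norm{u}^2$. If $V\in\St_{d,\ell}$, $C=V\tr AN^{-1}$ and $X=A+VRN$, then
\begin{equation}\label{eq:gram}
X\tr X-I=N\tr F_C(R)N,\qquad |X-A|=|R|\,|N|.
\end{equation}
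Hence $\Gamma_C$ parametrizes the frames $X$ for which the columns of $X-A$ lie in the span of $V$. For $k=\ell=1$, these are the two ends of a chord.

We need three lemmas. The first two use matrix polar coordinates \citep{Herz1955,Muirhead1982}. There is a constant $c_\ell>0$, depending only on $\ell$ and $k$, such that for integrable $u$,
\begin{equation}\label{eq:polar}
\int_{\R^{\ell\times k}}u(Y)\,dY
=c_\ell\int_{S>0}\E\{u(QS^{1/2})\}\det(S)^{(\ell-k-1)/2}\,dS,
\qquad Q\sim\upsilon_{\ell,k}.
\end{equation}
Here $dS$ is Lebesgue measure on the symmetric $k\times k$ matrices, a space of dimension $n=k(k+1)/2$. On this space the map $S\mapsto T\tr ST$ has Jacobian $|T|^{k+1}$. If $V\sim\upsilon_{d,\ell}$ is independent of $Q$, then $VQ\sim\upsilon_{d,k}$. Applying \eqref{eq:polar} to both sides therefore gives the Blaschke--Petkantschin formula \citep[Theorem~2.2]{Rubin2018},
\begin{equation}\label{eq:bp}
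\int_{\R^{d\times k}}u(Y)\,dY=\frac{c_d}{c_\ell}\,\E\int_{\R^{\ell\times k}}u(VR)\,|R|^{d-\ell}\,dR .
\end{equation}

Now let $\Psi(R,S)$ be continuous with compact support, where $S$ is symmetric. Use polar coordinates for $R+C$ and write its Gram matrix as $\Delta_C^2+tS$. This matrix is positive definite on the support of $\Psi$ for all small $t>0$, and
\begin{align}
t^{-n}\int\Psi\{R,F_C(R)/t\}\,dR
&=c_\ell\int\E\,\Psi\{Q(\Delta_C^2+tS)^{1/2}-C,S\}\det(\Delta_C^2+tS)^{(\ell-k-1)/2}\,dS\notag\\
&\longrightarrow c_\ell\,|\Delta_C|^{\ell-k-1}\,\E\int\Psi(Q\Delta_C-C,S)\,dS
\label{eq:shell}
\end{align}
as $t\downarrow0$, by dominated convergence. In the proofs, $\phi$ is a fixed continuous probability density with compact support on the symmetric matrices.

\begin{lemma}\label{lem:section}
Let $k\le\ell\le d$, and let $V\sim\upsilon_{d,\ell}$ and $Q\sim\upsilon_{\ell,k}$ be independent. Put $C=V\tr AN^{-1}$ and $R=Q\Delta_C-C$. For every continuous $g$ on $\St_{d,k}$,
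\begin{equation}\label{eq:section}
\int\frac{g(X)}{|X-A|^{d-k-1}}\,d\upsilon_{d,k}(X)
=\E\biggl\{g(A+VRN)\Bigl(\frac{|R|}{|\Delta_C|}\Bigr)^{k+1-\ell}\biggr\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $u$ be continuous with compact support on $\R^{d\times k}$, and set
\[
J_t=t^{-n}\int u(X)\,\phi\{(X\tr X-I)/t\}\,dX .
\]
By \eqref{eq:shell} with $\ell=d$ and $C=0$, we have $J_t\to c_d\int u\,d\upsilon_{d,k}$. On the other hand, the substitution $X=A+YN$ has Jacobian $|N|^d$, so \eqref{eq:bp} and \eqref{eq:gram} give
\[
J_t=\frac{c_d}{c_\ell}\,|N|^d\;\E\Bigl[t^{-n}\int u(A+VRN)\,\phi\{N\tr F_C(R)N/t\}\,|R|^{d-\ell}\,dR\Bigr].
\]
The first line of \eqref{eq:shell} shows that the bracket is bounded uniformly in $V$ and small $t$. We may thus pass to the limit inside the expectation. Since $\int\phi(N\tr SN)\,dS=|N|^{-k-1}$, we obtain
\begin{equation}\label{eq:unif}
\int u\,d\upsilon_{d,k}=|N|^{d-k-1}\,\E\bigl\{u(A+VRN)\,|R|^{d-\ell}\,|\Delta_C|^{\ell-k-1}\bigr\}.
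\end{equation}
Choose $u$ equal to $g(X)|X-A|^{-(d-k-1)}$ on $\St_{d,k}$ and use \eqref{eq:gram}.
\end{proof}

We take $\ell=k$ until Section~\ref{sec:smooth}. For a square matrix $C$, define a measure $\nu_C$ on $\Gamma_C$ by
\begin{equation}\label{eq:nu}
\int h\,d\nu_C=\E\Bigl\{h(Q\Delta_C-C)\,\frac{|Q\Delta_C-C|}{|\Delta_C|}\Bigr\},\qquad Q\sim\upsilon_{k,k}.
\end{equation}
With $\alpha=d-k-1-\xi$, Lemma~\ref{lem:section} and \eqref{eq:gram} give
\begin{equation}\label{eq:power}
\int g(X)\,|X-A|^{-\xi}\,d\upsilon_{d,k}(X)=|N|^{\alpha}\,\E\int g(A+VRN)\,|R|^{\alpha}\,d\nu_C(R),
\end{equation}
where $V\sim\upsilon_{d,k}$ and $C=V\tr AN^{-1}$. The Poisson exponent corresponds to $\alpha=-k-1$. The second lemma removes this weight by an inversion. For $k=1$, it expresses the fact that the two segments of a chord have a constant product.

\begin{lemma}\label{lem:inv}
For $C\in\R^{k\times k}$, the map $P\mapsto-P^{-1}$ is a bijection from $\Gamma_{C\tr}$ to $\Gamma_C$. For every continuous $h$ on $\Gamma_C$,
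\begin{equation}\label{eq:inv}
\int h(-P^{-1})\,d\nu_{C\tr}(P)=\int h(R)\,|R|^{-k-1}\,d\nu_C(R).
\end{equation}
\end{lemma}

\begin{proof}
Both sets consist of invertible matrices, and for invertible $R$,
\begin{equation}\label{eq:F}
F_{C\tr}(-R^{-1})=R\itr R^{-1}-CR^{-1}-R\itr C\tr-I=-R\itr F_C(R)R^{-1}.
\end{equation}
This proves the first claim. Extend $h$ to a continuous function whose support is a compact set of invertible matrices, and put
\[
K_t=t^{-n}\int h(-P^{-1})\,|P|\,\phi\{F_{C\tr}(P)/t\}\,dP .
\]
By \eqref{eq:shell}, $K_t/c_k$ tends to the left side of \eqref{eq:inv}. The substitution $P=-R^{-1}$ has differential $R^{-1}(dR)R^{-1}$ and hence Jacobian $|R|^{-2k}$. By \eqref{eq:F},
\[
K_t=t^{-n}\int h(R)\,|R|^{-2k-1}\,\phi\{-R\itr F_C(R)R^{-1}/t\}\,dR .
\]
Apply \eqref{eq:shell} again, using $\int\phi(-R\itr SR^{-1})\,dS=|R|^{k+1}$. The limit of $K_t/c_k$ is $\E\{h(R)|R|^{-k}\}/|\Delta_C|$ with $R=Q\Delta_C-C$. By \eqref{eq:nu}, this is the right side of \eqref{eq:inv}.
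\end{proof}

It remains to produce the determinant weight in \eqref{eq:nu}, and sign changes are enough for this. Let $\mathcal D$ be the set of the $2^k$ matrices $D=\operatorname{diag}(\varepsilon_1,\dots,\varepsilon_k)$ with $\varepsilon_j=\pm1$. The distribution in the third lemma is the determinantal point process with kernel $(I-B)/2$. Its existence is shown by \citet[Proposition~2.4]{Poinas2026}, and the recursion is the elimination algorithm of \citet{Poulson2020}. We include a short proof.

\begin{lemma}\label{lem:signs}
Let $B\in\R^{k\times k}$ with $\norm{B}<1$, and set $B_1=B$. For $j=1,\dots,k$, partition $B_j$ with a scalar corner $b_j$, draw $\varepsilon_j\in\{-1,1\}$, and update as follows:
\begin{equation}\label{eq:rec}
B_j=\begin{pmatrix}b_j&u_j\tr\\ w_j&B_j'\end{pmatrix},\qquad
\Pr(\varepsilon_j=1\mid\varepsilon_1,\dots,\varepsilon_{j-1})=\frac{1-b_j}{2},\qquad
B_{j+1}=B_j'+\frac{w_ju_j\tr}{\varepsilon_j-b_j}.
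\end{equation}
Then every $b_j$ lies in $(-1,1)$, and $D=\operatorname{diag}(\varepsilon_1,\dots,\varepsilon_k)$ has probability function $p_B(D)=2^{-k}|D-B|$. Moreover, $\E(D-B)^{-1}=0$.
\end{lemma}

\begin{proof}
Suppose $\norm{B_j}<1$, so that $-1<b_j<1$. For $y\ne0$, put $x=u_j\tr y/(\varepsilon_j-b_j)$. Then $B_j$ maps $(x,y)$ to $(\varepsilon_jx,B_{j+1}y)$, and therefore $\norm{B_{j+1}y}<\norm{y}$. By induction, the recursion is well defined. Taking successive Schur complements gives
\[
|D-B|=\prod_{j=1}^k|\varepsilon_j-b_j|=\prod_{j=1}^k(1-\varepsilon_jb_j).
\]
So $p_B(D)$ is the product of the conditional probabilities in \eqref{eq:rec}. Finally, $\sum_Dp_B(D)=1$ holds on the open set $\norm{B}<1$, and the gradient of $p_B(D)$ with respect to $B$ is $-p_B(D)(D-B)\itr$. Differentiating the sum proves the last claim.
\end{proof}

\begin{theorem}\label{thm:main}
Let $1\le k\le d$ and $\norm{A}<1$. Draw $V\sim\upsilon_{d,k}$, put $C=V\tr AN^{-1}$ and $G=(I+CC\tr)^{1/2}$, and define
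\begin{equation}\label{eq:ends}
X_D=A-V(DG-C\tr)^{-1}N,\qquad D\in\mathcal D .
\end{equation}
Return $X=X_D$ with probability proportional to $1/|X_D-A|$. Then $X\in\St_{d,k}$ has density \eqref{eq:pkb}, and $\E X=A$. The selection is carried out by the $k$ Bernoulli draws \eqref{eq:rec} with $B=C\tr G^{-1}$.

The same conclusions hold with $G=QT$, where $T$ is any measurable function of $V$ with values in $\R^{k\times k}$ and $T\tr T=I+CC\tr$, and $Q\sim\upsilon_{k,k}$ is independent of $V$.
\end{theorem}

\begin{proof}
In both versions $G\tr G=I+CC\tr$. Hence $P_D=DG-C\tr$ lies in $\Gamma_{C\tr}$, and $X_D\in\St_{d,k}$ by Lemma~\ref{lem:inv} and \eqref{eq:gram}. Also $B\tr B=I-G\itr G^{-1}$, so $\norm{B}<1$. Since $P_D=(D-B)G$,
\[
X_D-A=-VG^{-1}(D-B)^{-1}N,\qquad \frac1{|X_D-A|}=\frac{|G|}{|N|}\,|D-B|.
\]
By Lemma~\ref{lem:signs}, the selection probability is $p_B(D)=2^{-k}|P_D|/|G|$, and $\E(X\mid V,G)=A$.

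To find the density, first take $G=QT$. Given $V$, the matrix $DQT$ has the same law as $Q\Delta_{C\tr}$ for each fixed $D$. For continuous $g$, it follows from \eqref{eq:nu} and Lemma~\ref{lem:inv} that
\begin{align*}
\E\{g(X)\mid V\}
&=2^{-k}\sum_{D\in\mathcal D}\E\Bigl\{g(A-VP_D^{-1}N)\frac{|P_D|}{|G|}\Bigm|V\Bigr\}\\
&=\int g(A-VP^{-1}N)\,d\nu_{C\tr}(P)
=\int g(A+VRN)\,|R|^{-k-1}\,d\nu_C(R).
\end{align*}
Average over $V$ and use \eqref{eq:power} with $\xi=d$. This gives
\[
\E g(X)=|N|^{k+1}\int g(X)\,|X-A|^{-d}\,d\upsilon_{d,k}(X).
\]
As $|N|^2=\det(I-A\tr A)$, the density is \eqref{eq:pkb}.

Now take $G=(I+CC\tr)^{1/2}$. The law of the output is unchanged if $V$ is replaced by $VQ\tr$ with an independent $Q\sim\upsilon_{k,k}$. This replaces $C$ by $QC$ and $G$ by $QGQ\tr$, so \eqref{eq:ends} becomes $A-V(DQG-C\tr)^{-1}N$. That is the version just treated, with $T=G$.
\end{proof}

For $k=1$, write $A=a$, $\rho=\norm{a}$, $c=a\tr V$ and $r_\pm=(c^2+1-\rho^2)^{1/2}\mp c$. The points \eqref{eq:ends} are then $a+r_+V$ and $a-r_-V$, with probabilities proportional to $r_-$ and $r_+$. This is Theorem~1 of \citet{Sablica2026}.

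The second version of Theorem~\ref{thm:main} allows Cholesky factors, so no eigenvalue iteration is needed. Algorithm~\ref{alg:main} uses it, with $\operatorname{chol}(S)$ denoting the upper triangular Cholesky factor $T$ of $S=T\tr T$. Besides its normal and uniform inputs, the algorithm uses $O(dk^2)$ arithmetic operations, comparisons and scalar square roots in the worst case, for every $A$. This is the order of the Gram--Schmidt step that generates the uniform frame.

\begin{algorithm}[ht]
\caption{Exact generation of a matrix PKB variate with mean $A$}\label{alg:main}
\begin{enumerate}\setlength{\itemsep}{1pt}
\item Compute $N=\operatorname{chol}(I-A\tr A)$.
\item Obtain $V$ and $Q$ by Gram--Schmidt orthonormalization of independent standard normal matrices of sizes $d\times k$ and $k\times k$.
\item Compute $C=V\tr AN^{-1}$, $G=Q\operatorname{chol}(I+CC\tr)$ and $B=C\tr G^{-1}$.
\item Generate $D$ by the $k$ steps of \eqref{eq:rec}.
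\item Return $X=A-V(DG-C\tr)^{-1}N$.
\end{enumerate}
\end{algorithm}

\section{The matrix Newton kernel-based distribution}\label{sec:newton}

The weight $|R|^\alpha$ in \eqref{eq:power} is absent when $\xi=d-k-1$, so this exponent needs no inversion. We call the corresponding law the matrix NKB distribution. For $k=1$, it is the NKB distribution of \citet{Sablica2026}. Its kernel is one of the matrix Riesz kernels \citep{Rubin2006} and also occurs in the Kelvin transform of \citet{Clerc2000}.

\begin{corollary}\label{cor:newton}
For $1\le k\le d$ and $\norm{A}<1$, we have $Z_{d-k-1}(A)=1$. Let $V\sim\upsilon_{d,k}$ and $C=V\tr AN^{-1}$. If one of the frames
\[
X_D'=A+V(D\Delta_C-C)N,\qquad D\in\mathcal D,
\]
is returned with probability proportional to $|X_D'-A|$, the output has density $|X-A|^{-(d-k-1)}$. The selection is carried out by \eqref{eq:rec} with $B=C\Delta_C^{-1}$.
\end{corollary}

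\begin{proof}
Here $B\tr B=I-\Delta_C^{-2}$, so Lemma~\ref{lem:signs} applies. The selection probability is $2^{-k}|D\Delta_C-C|/|\Delta_C|$. Replace $V$ by $VQ$ with an independent $Q\sim\upsilon_{k,k}$. The candidates become $A+V(QD\Delta_C-C)N$, with probabilities $2^{-k}|QD\Delta_C-C|/|\Delta_C|$. Since $QD$ is uniform for each fixed $D$, the output satisfies $\E g(X)=\E\int g(A+VRN)\,d\nu_C(R)$. Now use \eqref{eq:power} with $\alpha=0$. Taking $g=1$ gives the constant.
\end{proof}

Both samplers draw a uniform $k$-plane and then choose a frame $X$ such that $X-A$ spans it. No procedure of this form can produce a third exponent, even if its selection rule is designed for one particular $A$.

\begin{theorem}\label{thm:two}
Let $k<d$ and $0<\norm{A}<1$, and let $X$ have the density with exponent $\xi\in\R$. The column space of $X-A$ is uniformly distributed among the $k$-dimensional subspaces of $\R^d$ if and only if $\xi=d$ or $\xi=d-k-1$.
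\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:main} and Corollary~\ref{cor:newton}. For necessity, put $\alpha=d-k-1-\xi$, and for real $\beta$ define
\[
m_\beta(C)=\int|R|^\beta\,d\nu_C(R)=\frac{\E\,|Q\Delta_C-C|^{\beta+1}}{|\Delta_C|}.
\]
By the invariance of $Q$, this is unchanged when $C$ is multiplied on either side by an orthogonal matrix. It is positive and real analytic in $C$, because $|Q\Delta_C-C|$ never vanishes and $Q$ ranges over a compact set. We know three of its values:
\begin{equation}\label{eq:three}
m_0(C)=1,\qquad m_{-k-1}(C)=1,\qquad m_{-1}(C)=1/|\Delta_C|.
\end{equation}
The first follows by replacing $Q$ with $DQ$, averaging over $D\in\mathcal D$ and applying Lemma~\ref{lem:signs} with $B=C(Q\Delta_C)^{-1}$. The second then follows from Lemma~\ref{lem:inv} with $h=1$, and the third is immediate.

Let $H=AN^{-1}$. By \eqref{eq:power}, the density of the column space at the span of $V$ is proportional to $m_\alpha(V\tr H)$. If the column space is uniform, this continuous function of $V$ is constant. Take a singular value decomposition $H=\sum_{i=1}^ks_ie_if_i\tr$ with $s_1>0$, and a unit vector $e_{k+1}$ orthogonal to $e_1,\dots,e_k$. Put $C_t=\operatorname{diag}(t,s_2,\dots,s_k)$. The frames
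\[
V=(e_1\cos\theta+e_{k+1}\sin\theta,\;e_2,\dots,e_k)
\]
show that $m_\alpha(C_t)$ is constant for $-s_1\le t\le s_1$. By analyticity it is constant for all real $t$.

The function $\psi_t(\beta)=\log m_\beta(C_t)$ is convex by H\"older's inequality. By \eqref{eq:three}, it vanishes at $-k-1$ and at $0$. At the intermediate point $-1$, it tends to $-\infty$ as $t\to\infty$. Convexity then forces $\psi_t(\beta)\to-\infty$ for $-k-1<\beta<0$, and $\psi_t(\beta)\to+\infty$ for $\beta$ outside $[-k-1,0]$. Since $\psi_t(\alpha)$ is constant, $\alpha$ is $0$ or $-k-1$.
\end{proof}

\section{Samplers without Bernoulli draws}\label{sec:smooth}

Simulation-based optimization often differentiates a sampler with respect to its parameter while the random inputs are held fixed. A Bernoulli selection can make this invalid. For the spherical sampler of \citet{Sablica2026}, the derivative with respect to $a$ at $a=0$ is almost surely $I-VV\tr$. Its expectation is $(1-1/d)I$, whereas the derivative of $\E X=a$ is $I$.

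To avoid the selection, we first define the frame opposite to $X\in\St_{d,k}$. Let $V$ be an orthonormal basis of the column space of $X-A$, put $C=V\tr AN^{-1}$, and write $X=A+VRN$ with $R\in\Gamma_C$. Set
\begin{equation}\label{eq:opp}
X^\circ=A+VR^\circ N,\qquad R^\circ=-\Delta_{C\tr}^{-1}R\itr\Delta_C .
\end{equation}
Changing $V$ to $VO$ with $O$ orthogonal multiplies $C$, $R$ and $R^\circ$ on the left by $O\tr$. Hence $X^\circ$ does not depend on the basis. For $k=1$, it is the other end of the chord through $X$ and $A$.

\begin{lemma}\label{lem:opp}
The map $X\mapsto X^\circ$ is an involution of $\St_{d,k}$, and $|X-A|\,|X^\circ-A|=\det(I-A\tr A)$. If $X$ has the density with exponent $\xi$, then $X^\circ$ has the density with exponent $\xi^\circ=2d-k-1-\xi$. Moreover,
\[
Z_{\xi^\circ}(A)=\det(I-A\tr A)^{(\xi-\xi^\circ)/2}Z_\xi(A).
\]
\end{lemma}

\begin{proof}
A singular value decomposition of $C$ shows that $C\tr\Delta_{C\tr}=\Delta_CC\tr$ and $|\Delta_{C\tr}|=|\Delta_C|$. For $R=Q\Delta_C-C$, we therefore have
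\[
P:=\Delta_C^{-1}R\tr\Delta_{C\tr}=Q\tr\Delta_{C\tr}-C\tr,\qquad |P|=|R|,\qquad R^\circ=-P^{-1}.
\]
Thus $R^\circ\in\Gamma_C$ by Lemma~\ref{lem:inv}, and $|R^\circ|=1/|R|$. Substitution in \eqref{eq:opp} gives $R^{\circ\circ}=R$. Together with \eqref{eq:gram}, this proves the first sentence.

Since $Q\tr$ is uniform when $Q$ is, the map $R\mapsto P$ carries $\nu_C$ to $\nu_{C\tr}$. Let $\alpha=d-k-1-\xi$, and apply Lemma~\ref{lem:inv} to $h(R)=g(A+VRN)|R|^{-\alpha}$. The result is
\[
\int g(A+VR^\circ N)\,|R|^{\alpha}\,d\nu_C(R)=\int g(A+VRN)\,|R|^{-\alpha-k-1}\,d\nu_C(R).
\]
Here $-\alpha-k-1=d-k-1-\xi^\circ$. Averaging over $V$ and using \eqref{eq:power} on both sides yields
\[
|N|^{\xi}\int g(X^\circ)\,|X-A|^{-\xi}\,d\upsilon_{d,k}(X)=|N|^{\xi^\circ}\int g(X)\,|X-A|^{-\xi^\circ}\,d\upsilon_{d,k}(X),
\]
which proves the remaining claims.
\end{proof}

In particular, the opposite of a uniform frame has density
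\begin{equation}\label{eq:cauchy}
\bigl\{\det(I-A\tr A)^{1/2}/|X-A|\bigr\}^{2d-k-1}.
\end{equation}
This is the spherical Cauchy density for $k=1$ \citep{Kato2020}, and the classical M\"obius image of the uniform distribution for $k=d$. The involution also exchanges the Newton and Poisson exponents. A smooth Newton sampler is therefore enough, and we obtain one by enlarging the random plane by one dimension.

\begin{theorem}\label{thm:smooth}
Let $k<d$ and $W\sim\upsilon_{d,k+1}$. Let $W_1$ consist of the first $k$ columns of $W$, and put $\Pi=I-WW\tr$. Then
\begin{equation}\label{eq:smooth}
X=\Pi A+W_1(I-A\tr\Pi A)^{1/2}
\end{equation}
has the matrix NKB distribution, and $X^\circ$ has the matrix PKB distribution. With $N=(I-A\tr A)^{1/2}$, both are real analytic functions of $(A,W)$. For every continuously differentiable $g$, we have $\nabla_A\E g(X^\circ)=\E\nabla_A\{g(X^\circ)\}$, and likewise for $X$.
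\end{theorem}

\begin{proof}
For $\ell=k+1$, the weight in \eqref{eq:section} equals one. In the notation of Lemma~\ref{lem:section}, the frame
\[
A+VRN=(I-VV\tr)A+VQ\Delta_CN
\]
thus has the matrix NKB distribution. The Gram matrix of $\Delta_CN$ is $I-A\tr(I-VV\tr)A$. By the right invariance of $Q$, we may replace $\Delta_CN$ with the symmetric root of this matrix. Realize $Q$ as the first $k$ columns of $O\sim\upsilon_{k+1,k+1}$, independent of $V$, and put $W=VO$. Then $W$ is uniform, $WW\tr=VV\tr$ and $W_1=VQ$, which gives \eqref{eq:smooth}. Lemma~\ref{lem:opp} gives the law of $X^\circ$.

In \eqref{eq:opp}, we may use the basis $Y(Y\tr Y)^{-1/2}$ with $Y=X-A$. All roots are then taken of positive definite matrices and all inverses of invertible ones, so both maps are analytic. Because $\St_{d,k+1}$ is compact, their derivatives are bounded in $W$, locally uniformly in $A$. This justifies differentiation under the expectation.
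\end{proof}

On the sphere, with $W=(w_1,w_2)$, the PKB sampler reads
\[
p=WW\tr a,\qquad y=(1-\rho^2+\norm{p}^2)^{1/2}w_1-p,\qquad X^\circ=a-(1-\rho^2)\,y/\norm{y}^2,
\]
and costs $O(d)$ operations. The law in this special case can also be deduced from the planar case of \citet[Theorem~3.1]{Agranovsky2010} and Schwarz's classical chord description of the Poisson integral in a disc.

For complex frames, the additional column is not needed. Write $Y\ct$ for the conjugate transpose and $|Y|=\det(Y\ct Y)^{1/2}$.

\begin{theorem}\label{thm:complex}
Let $1\le k\le d$, let $A\in\mathbb C^{d\times k}$ with $\norm{A}<1$, and put $N=(I-A\ct A)^{1/2}$. Let $V$ be uniform on $\{V\in\mathbb C^{d\times k}:V\ct V=I\}$, and put $C=V\ct AN^{-1}$. Then
\[
X=A-V\{(I+CC\ct)^{1/2}-C\ct\}^{-1}N
\]
has density $\det(I-A\ct A)^k/|X-A|^{2d}$ with respect to the uniform distribution $\upsilon$ on that manifold.
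\end{theorem}

\begin{proof}
Replace transposes by conjugate transposes, symmetric matrices by Hermitian ones, and orthogonal matrices by unitary ones. The identities \eqref{eq:gram} and \eqref{eq:F} are unchanged. Now $n=k^2$, and the power of $\det S$ in \eqref{eq:polar} is $\ell-k$ \citep{Forrester2017}. Consequently the power of $|R|$ in \eqref{eq:bp} is $2(d-\ell)$, and the power of $|\Delta_C|$ in \eqref{eq:shell} is $2(\ell-k)$. The maps $Y\mapsto YN$, $S\mapsto T\ct ST$ and $R\mapsto-R^{-1}$ have real Jacobians $|N|^{2d}$, $|T|^{2k}$ and $|R|^{-4k}$.

Take $\ell=k$ and $R=Q\Delta_C-C$, with $Q$ uniform on the unitary group and independent of $V$. The two evaluations of $J_t$ in the proof of Lemma~\ref{lem:section} now give, in place of \eqref{eq:unif},
\[
\int u\,d\upsilon=|N|^{2(d-k)}\,\E\bigl\{u(A+VRN)\,|R|^{2(d-k)}\bigr\}.
\]
The two evaluations of $K_t$ in the proof of Lemma~\ref{lem:inv}, with the factor $|P|$ omitted, give for fixed $C$
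\[
\E\,h\{-(Q\Delta_{C\ct}-C\ct)^{-1}\}=\E\{h(R)\,|R|^{-2k}\}.
\]
Combining these identities, we find
\[
\int g(X)\frac{|N|^{2k}}{|X-A|^{2d}}\,d\upsilon(X)
=\E\{g(A+VRN)|R|^{-2k}\}
=\E\,g\{A-V(Q\Delta_{C\ct}-C\ct)^{-1}N\}.
\]
The last argument of $g$ is the stated sampler evaluated at the uniform frame $VQ\ct$.
\end{proof}

The unit sphere of $\mathbb C^m$ is that of $\R^{2m}$, and for $k=1$ the density in Theorem~\ref{thm:complex} is the ordinary PKB density. Hence, for a uniform unit vector $v\in\mathbb C^m$,
\[
X=a-\frac{(1-\rho^2)\,v}{(1-\rho^2+|a\ct v|^2)^{1/2}-a\ct v}
\]
is PKB distributed on the sphere in $\R^{2m}$. In even dimensions, one uniform direction thus suffices, and the output is analytic in both $a$ and $v$.

\section{Discussion}

The chord sampler extends to every Stiefel manifold. This includes the orthogonal group, and also the rotation group, which can be identified with $\St_{d,d-1}$. The resulting family has an elementary density, is parametrized by its mean, and is generated at the same order of cost as a uniform frame. For $k<d$, Theorem~\ref{thm:smooth} adds unbiased pathwise derivatives.

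Our cost statements count operations in exact arithmetic. We have not measured running times or analyzed rounding errors as $\norm{A}\to1$. Apart from the uniform case, the exponents we generate on real frames are $d$, $d-k-1$ and the exponent $2d-k-1$ of \eqref{eq:cauchy}. For $k<d$, Theorem~\ref{thm:two} shows that any further exponent requires a nonuniform plane, and Lemma~\ref{lem:opp} reduces that problem to $\xi\le d-(k+1)/2$.

\end{document}
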